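# Error Minimization for Diffusion Paths: a Threshold in the Number of Candidate Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cadre (2013) classifies diffusion paths by minimizing a penalized number of training errors over nets, and bounds the excess risk by $Cn^{-1/(2+u)}$, where $u$ is an entropy exponent. We determine how far this method can go when the candidate rules and the penalty are arbitrary, but fixed before seeing the data. We work in two submodels with unit volatility, equiprobable labels and drifts $\pm\theta$. Here $\theta$ is a small compactly supported $\mathscr C^k$ perturbation of the constant 1, either in space or in time, with $k\ge2$ and $u=1/k$. With at most $e^H$ candidates, the best worst-case excess risk has order $H^{-2/u}+n^{-2/(3+u)}$ for $1\le H\le cn^{(2+u)/(3+u)}$. It falls to the minimax order $n^{-2/(2+u)}$ as soon as $H\ge Cn^{(2+u)/(3+u)}\ln^4n$. In the same models, Cadre's own rule has exact order $n^{-2/(4+u)}$.

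*Index Terms* — Supervised Classification, Diffusion Paths, Empirical Risk Minimization, Lower Bound, Phase Transition.

## 1 Introduction

A classification rule is a measurable map $g$ that assigns a label $g(X)\in\{0,1\}$ to an observation $X$, which in this paper is a continuous path. If $Y$ is the true label, the risk of $g$ is $L(g)=\mathbb P(g(X)\ne Y)$, and its excess risk is the difference between $L(g)$ and the smallest possible risk. Given independent copies $Z^l=(X^l,Y^l)$, $l=1,\dots,n$, of $(X,Y)$, a classical way to select a rule is to minimize

$$\hat L(g)+\mathrm{pen}(g),\qquad\text{where }\hat L(g)=\frac1n\sum_{l=1}^n\mathbf 1\{g(X^l)\neq Y^l\},\tag{1.1}$$

over a family of candidates.

Cadre (2013) applied this principle to mixtures of two diffusions. His candidates are likelihood ratio rules indexed by $\varepsilon$-nets with log-cardinality at most $C\varepsilon^{-u}$, and he obtained the rate $n^{-1/(2+u)}$. This exponent cannot be improved when the two classes may be arbitrarily close: see Gadat et al (2020) for drifts depending on time, and Ella-Mintsa (2025) for homogeneous diffusions. Under separation or low-noise conditions, plug-in rules reach $n^{-2/(2+u)}$ up to logarithms (Gadat et al, 2020; Ella-Mintsa, 2026; Meng and Reiß, 2026). Denis and Ella-Mintsa (2025) obtain fast rates with a surrogate loss. These works do not say what the criterion (1.1) can achieve.

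Three earlier results on (1.1) are close to this question. Kim and Pollard (1990) established cube root asymptotics for criteria of this type over a given parametric family. Lecué (2007) proved that penalized minimization can be suboptimal for aggregating a given list of rules. Audibert and Tsybakov (2007, Theorem 4.2) showed that minimization over a net attains $n^{-2/(3+u)}$ under a linear margin condition and a sup-norm entropy bound. None of these results excludes that a better choice of candidates and penalty attains the minimax rate.

We therefore optimize over both, restricting only the number of candidates. Let $R_n(H)$ be the best worst-case excess risk of (1.1) with at most $e^H$ candidates, and put $H_n=n^{(2+u)/(3+u)}$. In separated submodels of each of Cadre's two examples, with $u=1/k\le1/2$, we prove that for $n$ large

$$R_n(H)\asymp\begin{cases}H^{-2/u}+n^{-2/(3+u)}&\text{if }1\le H\le cH_n,\\ n^{-2/(2+u)}&\text{if }H\ge CH_n\ln^4n.\end{cases}$$

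Thus enlarging the family does not improve the rate anywhere between $H=n^{u/(3+u)}$ and $H=cH_n$. A further logarithmic factor in $H$ then gains a power of $n$ and gives the minimax rate. To our knowledge, both the lower bound for arbitrary families and the construction that matches its range are new.

Section 2 describes the models. Section 3 states the lower bound and the construction, and Section 4 derives the rates. The proofs are in Section 5, except for one lemma proved in the Appendix.

## 2 Bayes rule for two separated models

**Model –** Fix an integer $k\ge2$, and let $u=1/k$ and $J=[1/4,3/4]$. Fix also $r\in\,]0,r_0]$, where $r_0\le1/16$ is a numerical constant chosen in Lemma 5.4. Let $\Theta$ be the set of functions $\theta=1+\varphi$ on $\mathbb R$ such that $\varphi$ is $\mathscr C^k$, vanishes outside $J$, and satisfies $|\varphi^{(i)}|\le r$ for $0\le i\le k$.

The label $Y$ is uniform on $\{0,1\}$, and $S=2Y-1$. With $B$ a Brownian motion independent of $Y$,

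$$\mathrm dX_t=S\,\theta_t\,\mathrm dt+\mathrm dB_t,\qquad X_0=0,\quad t\in[0,1].$$

Here, for any function $\phi$, we write

$$\phi_t=\phi(X_t)\ \text{ in model }(M_1),\qquad\phi_t=\phi(t)\ \text{ in model }(M_2).$$

These are submodels of Examples 1 and 2 in Cadre (2013), with $\sigma_0=1$, $b_0=-\theta$, $f_0=2\theta$ and $p_0=1/2$. Every result below holds in both.

We write $\mathbb P_\theta$ for the law of $(X,Y)$ or of the sample, $\mathbb W$ for the law with zero drift, and $\|\cdot\|$ for the norm of $\mathbb L^2(J)$. Elements of $\mathbb L^2(J)$ are extended by zero. The positive constants $c,C$, those implicit in $\asymp$, and the meaning of "$n$ large" depend only on $k$ and $r$.

We use two standard facts. For every $\varepsilon>0$, $\Theta$ contains an $\varepsilon$-net with log-cardinality at most $C\varepsilon^{-u}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For every small $\delta>0$, disjoint bumps and the Varshamov–Gilbert lemma (Tsybakov, 2009, Section 2.6) give $\theta_1,\dots,\theta_M\in\Theta$ with

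$$c\delta\le\|\theta_i-\theta_j\|\le\delta\quad(i\ne j),\qquad\ln M\asymp\delta^{-u}.\tag{2.1}$$

**Bayes rule –** Let $F_\theta=\int_0^1\theta_t\,\mathrm dX_t$. By Itô's formula, $F_\theta-X_1$ equals $\int_0^{X_1}\varphi-\frac12\int_0^1\varphi'(X_t)\mathrm dt$ in $(M_1)$, and $-\int_J\varphi'(t)X_t\,\mathrm dt$ in $(M_2)$. This defines $F_\theta$ path by path, and shows that

$$|F_\theta-X_1|\le r\ \text{ in }(M_1),\qquad|F_\theta-X_1|\le r\int_J|X_t|\,\mathrm dt\ \text{ in }(M_2).\tag{2.2}$$

Girsanov's theorem gives $\mathrm d\mathbb P_\theta/\mathrm d\mathbb W=\exp(SF_\theta-\frac12\int_0^1\theta_t^2\mathrm dt)$. The density of $X$ with respect to Wiener measure therefore lies between $e^{-1}$ and $\cosh F_\theta$. Moreover $\eta_\theta=\mathbb E_\theta(S|X)=\tanh F_\theta$, the Bayes rule is $g_\theta=\mathbf 1\{F_\theta>0\}$, and the excess risk is

$$\mathcal E_\theta(g)=\mathbb E_\theta\big[|\eta_\theta|\,\mathbf 1\{g\ne g_\theta\}\big].$$

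**Lemma 2.1.** *For all $\theta,v\in\Theta$ and every rule $g$,*

$$\mathbb P_\theta(g\neq g_\theta)\le C\sqrt{\mathcal E_\theta(g)},\qquad\mathbb W(g_v\ne g_\theta)\ge c\|\theta-v\|,\qquad\mathcal E_\theta(g_v)\asymp\|\theta-v\|^2.$$

## 3 Penalized error minimization

A *dictionary* is a finite family $\mathscr G$ of measurable rules together with a function $\mathrm{pen}:\mathscr G\to\mathbb R$. Both may depend on $n$ and $\Theta$, but not on the sample. Its *size* is $\ln|\mathscr G|$, and a *minimizer* is any element that minimizes (1.1). Put

$$\delta_n=n^{-1/(3+u)},\qquad\text{so that }H_n=n\delta_n.$$

**Theorem 3.1.** *There is $c_\star>0$ such that, for $n$ large, some finite set $\Theta_n\subset\Theta$ has the following property. For every dictionary of size at most $c_\star H_n$,*

$$\frac1{|\Theta_n|}\sum_{\theta\in\Theta_n}\mathbb P_\theta\big(\text{some minimizer }g\text{ has }\mathcal E_\theta(g)\le c_\star\delta_n^2\big)\le\exp(-c_\star\delta_n^{-u}).$$

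Since $\Theta_n$ does not depend on the dictionary, a union bound shows that tuning does not help.

**Corollary 3.2.** *Let $n$ be large. Consider at most $\frac12\exp(c_\star\delta_n^{-u})$ dictionaries, each of size at most $c_\star H_n$. If $\hat g$ is a minimizer for one of them, selected from the data in any manner, then $\sup_\Theta\mathbb E_\theta\mathcal E_\theta(\hat g)\ge c_\star\delta_n^2/2$.*

This covers, for instance, every data-driven choice of $\varepsilon\in\{1,1/2,\dots,1/n\}$ among nets of log-cardinality $O(\varepsilon^{-u})$. The next result shows that the restriction on the size is sharp up to logarithms.

**Theorem 3.3.** *For $n$ large, there is a dictionary of size at most $CH_n\ln^4n$ such that, for any choice of minimizer $\hat g$,*

$$\sup_{\theta\in\Theta}\mathbb E_\theta\mathcal E_\theta(\hat g)\le Cn^{-2/(2+u)}.$$

**Remark 3.4.** *Informally, $H_n$ is the number of training paths with $|F_\theta|\le\delta_n$, and their labels create the noise behind Theorem 3.1. The dictionary of Theorem 3.3 removes this noise by memorizing the errors in a slightly wider band. It then uses a few other memorized paths to certify counts taken over the whole sample. Certifying that a set is large by exhibiting a rare configuration inside it is an idea of Goldwasser and Sipser (1986); the version with tuples is close to Chaidos et al (2024).*

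## 4 Rates for the excess risk

Let $R_n(H)$ be the infimum of $\sup_\Theta\mathbb E_\theta\mathcal E_\theta(\hat g)$ over dictionaries of size at most $H$, where $\hat g$ is a minimizer. The following result holds however ties are broken.

**Theorem 4.1.** *Let $n$ be large.*

*(i) If $1\le H\le c_\star H_n$, then $R_n(H)\asymp H^{-2/u}+n^{-2/(3+u)}$.*

*(ii) If $H\ge CH_n\ln^4n$, then $R_n(H)\asymp n^{-2/(2+u)}$. This is also the order of the minimax excess risk on $\Theta$ among all empirical rules.*

**Cadre's rule –** For $\varepsilon\in\{1,1/2,1/3,\dots\}$, take an $\varepsilon$-net $\Theta(\varepsilon)\subset\Theta$ of cardinality $N(\varepsilon)$, with $\ln N(\varepsilon)\le C\varepsilon^{-u}$. The candidates of level $\varepsilon$ are the rules $\mathbf 1\{2F_v>\ln\frac p{1-p}\}$ with $v\in\Theta(\varepsilon)$ and $p\in\{\varepsilon,2\varepsilon,\dots,1\}$. Their penalty is $\lambda_\varepsilon/\sqrt n$, where $\lambda_\varepsilon^2=2\ln(1/\varepsilon)+\ln N(\varepsilon)$. Let $\hat g_{\mathrm C}$ minimize (1.1) over all levels. This is the rule of Corollary 4.4 in Cadre (2013), applied to $\Theta$.

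**Proposition 4.2.** *For $n$ large, $\sup_\Theta\mathbb E_\theta\mathcal E_\theta(\hat g_{\mathrm C})\asymp n^{-2/(4+u)}$.*

**Example.** For $k=2$, the rates on $\Theta$ are as follows.

| | Rate |
|---|---|
| Upper bound of Cadre (2013) | $n^{-2/5}$ |
| Exact order for his rule | $n^{-4/9}$ |
| Best dictionary, $n^{1/7}\le H\le c_\star n^{5/7}$ | $n^{-4/7}$ |
| Best dictionary, $H\ge Cn^{5/7}\ln^4n$ | $n^{-4/5}$ |

**Remark 4.3.** *The lower bounds of Theorems 3.1 and 4.1 pass to any model containing $\Theta$. The upper bounds are proved only on $\Theta$, and we do not determine $R_n(H)$ inside the logarithmic window. Theorem 3.3 is an existence result: its candidates are not likelihood ratio rules, and it is not meant as a practical algorithm.*

## 5 Proofs

### 5.1 Proof of Lemma 2.1

The constants in this subsection are numerical. For $\phi\in\mathbb L^2(J)$ and $v\in\Theta$, let

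$$\xi(\phi)=\int_0^1\phi_t\,\mathrm dX_t,\quad\xi_v(\phi)=S\xi(\phi)-\int_0^1\phi_tv_t\,\mathrm dt,\quad\Xi(\phi)=|\xi(\phi)|+2\Big(\int_0^1\phi_t^2\,\mathrm dt\Big)^{1/2}.$$

Then $|\xi_v(\phi)|\le\Xi(\phi)$. For $\phi=\theta-v$,

$$\Lambda=\ln\frac{\mathrm d\mathbb P_\theta}{\mathrm d\mathbb P_v}=\xi_v(\phi)-\frac12\int_0^1\phi_t^2\,\mathrm dt,\qquad|\Lambda|\le\Xi(\phi).\tag{5.1}$$

**Lemma 5.1.** *There is $c_0>0$ such that $\mathbb E\exp(2c_0\Xi(\phi)/\|\phi\|)\le C$ for all $\phi\ne0$, under $\mathbb W$ and under every $\mathbb P_\theta$. If $|\phi|\le1$, then also $\mathbb Ee^{4\Xi(\phi)}\le C$. Finally,*

$$\Big\|\frac{\mathrm d\mathbb P_\theta}{\mathrm d\mathbb P_v}-1-\xi_v(\theta-v)\Big\|_{\mathbb L^2(\mathbb P_v)}\le C\|\theta-v\|^2.\tag{5.2}$$

**Proof.** Let $\|\phi\|=1$. We have $\mathbb E\exp\int_0^1\phi_t^2\mathrm dt\le C$. This is trivial in $(M_2)$. In $(M_1)$, the occupation formula and Jensen's inequality bound this expectation by $\sup_y\mathbb Ee^{L^y}$, where $L^y$ is the local time at $y$. The supremum is at most $C$ by Tanaka's formula, since the drift is bounded.

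Now apply the inequality $\mathbb Ee^{\lambda N_1}\le(\mathbb Ee^{2\lambda^2\langle N\rangle_1})^{1/2}$ to the martingale $N=\int\phi_t\,\mathrm dB_t$. This gives the first claim, and also the second, for which $\langle N\rangle_1\le1$. By (5.1), the variable in (5.2) is bounded in absolute value by $\Xi^2e^\Xi$ with $\Xi=\Xi(\theta-v)$. The Cauchy–Schwarz inequality concludes. □

**Lemma 5.2.** *If $G$ and $G'$ are nonnegative Borel functions of $\Xi(\phi)$, then*

$$\mathbb E_\theta\big[G\,\mathbf 1\{|\eta_\theta|\le G'\}\big]\le C\,\mathbb E_{\mathbb W}[GG']+C\,\mathbb E_\theta[GG'].$$

**Proof.** We first find a $\sigma$-field $\mathscr A$ for which all $\xi(\phi)$ and $\Xi(\phi)$ are measurable up to null sets, and such that

$$\mathbb W(|F_\theta|\le t\,|\,\mathscr A)\le Ct\qquad\text{for all }t\ge0.\tag{5.3}$$

Recall that $F_\theta=X_1+\xi(\theta-1)$. In $(M_2)$, let $\mathscr A$ be generated by the path up to time $3/4$. Then $X_1$ has a bounded conditional density, which gives (5.3).

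In $(M_1)$, let $\gamma$ be the last time in $[0,1]$ at which $X\ge1/4$, with $\gamma=0$ if there is none. Let $\mathscr A$ be generated by $\gamma$ and the path stopped at $\gamma$. Measurability follows from Itô's formula for smooth $\phi$, and then by approximation.

On $\{0<\gamma<1\}$, the variable $(1/4-X_1)/\sqrt{1-\gamma}$ has conditional density $ye^{-y^2/2}$, by the last exit decomposition (Revuz and Yor, 1999, Chapter XII). On $\{\gamma=0\}$, $X_1$ has a bounded density, and on $\{\gamma=1\}$ we have $X_1\ge1/4$. The conditional density of $X_1$ is therefore uniformly bounded on $[-1/8,1/8]$. By (2.2), this proves (5.3) for $t\le1/16$, which suffices.

On $\{G'>1/2\}$, bound the indicator in the lemma by $2G'$. On $\{|\eta_\theta|\le G'\le1/2\}$ we have $|F_\theta|\le2G'\le1$, so the density of $X$ is bounded and (5.3) applies. □

**Lemma 5.3.** *Let $X_t=B_t+bt$ with $b\in\{0,1\}$. There are $K,c>0$ such that, with $\Omega=\{|X_{3/4}|\le1/8,\ \sup_{t\le3/4}|X_t|\le K\}$,*

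$$\mathbb E\Big[\mathbf 1_\Omega\Big|\int_0^{3/4}\phi_t\,\mathrm dB_t\Big|\Big]\ge c\|\phi\|\qquad\text{for all }\phi\in\mathbb L^2(J).$$

The proof is in the Appendix.

**Proof of Lemma 2.1.** Lemma 5.2 gives $\mathbb P_\theta(g\ne g_\theta)\le Ct+\mathcal E_\theta(g)/t$ for all $t>0$, hence the first claim.

For the second, work under $\mathbb W$ and condition on the path up to time $3/4$, on the event $\Omega$. In $(M_1)$, also require that $X<1/4$ on $[3/4,1]$. Then $F_\theta=X_1+\int_0^{3/4}(\theta_t-1)\mathrm dX_t$, and likewise for $v$. The two rules thus differ when $X_1$ falls in an interval of length $|\int_0^{3/4}(\theta_t-v_t)\mathrm dX_t|$.

By the argument for (2.2), this interval lies in $[-r,r]$ in $(M_1)$ and in $[-K,K]$ in $(M_2)$. On that range, the conditional density of $X_1$, killed at $1/4$ in $(M_1)$, is bounded below. Lemma 5.3 gives the second claim.

These two claims imply $\mathcal E_\theta(g_v)\ge c\|\theta-v\|^2$. Conversely, $|\eta_\theta|\le|F_\theta|\le\Xi(\theta-v)$ on $\{g_v\ne g_\theta\}$. Apply Lemma 5.2 with $G=G'=\Xi(\theta-v)$, and then Lemma 5.1. □

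### 5.2 Proof of Theorem 3.1

We use three tools. First, for nonnegative functions $\psi_1,\dots,\psi_N$, bounding a maximum by a sum gives

$$\ln\mathbb E\exp\Big(\max_a\sum_l\psi_a(Z^l)\Big)\le\ln N+n\max_a\mathbb E(e^{\psi_a}-1).\tag{5.4}$$

This controls both the mean and the upper tail of the maximum.

Second, let $U=\max_f\sum_lf(Z^l)$, over a finite family of functions bounded by 2 and not necessarily centered. Let $\sigma^2=\mathbb E\max_f\sum_lf(Z^l)^2$. Then (Talagrand, 1996, Theorem 1.4)

$$\mathbb P(|U-\mathbb EU|>t)\le C\exp\big(-ct^2/(\sigma^2+t)\big).\tag{5.5}$$

Third, let $x_1,\dots,x_N\in[-1,1]^n$ be at mutual Euclidean distances at least $a$, and let the $\epsilon_l$ be independent uniform signs. Sudakov's minoration for Bernoulli processes (Talagrand, 2021, Section 6.4) states that

$$\mathbb E\max_j\sum_l\epsilon_lx_{j,l}\ge c\min\big(a\sqrt{\ln N},a^2\big).\tag{5.6}$$

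Let $\kappa\in\,]0,1[$ be a small constant, chosen at the end. The constants $c,C$ below do not depend on $\kappa$, and $n$ is large given $\kappa$. Put

$$\delta=\kappa\delta_n,\qquad s=\sqrt{n\delta^{1-u}}.$$

Then $n\delta^2\le\kappa s$, $\delta^{-u}=o(s)$ and $s=o(n\delta)$. Let $\Theta_n$ be the set (2.1), and write $\mathbb P^j,\mathbb E^j,g_j,\eta_j,\mathcal E_j$ for the objects attached to $\theta_j$. Fix a dictionary of size at most $\kappa n\delta$, and define

$$\mathscr G_j=\{g\in\mathscr G:\mathcal E_j(g)\le\kappa^2\delta^2\},\qquad\Delta_g=\{g\ne g_j\}\ \text{ for }g\in\mathscr G_j.$$

We shall show that minimizing inside the sets $\mathscr G_j$ cannot offset the fluctuations between the numbers $n\hat L(g_j)$.

*Step 1: the sets $\Delta_g$ are small under every $\mathbb P^i$.* Fix $i,j$, and let $\Lambda=\ln(\mathrm d\mathbb P^i/\mathrm d\mathbb P^j)$ and $G=\exp(c_0\Xi(\theta_i-\theta_j)/\delta)$. For $g\in\mathscr G_j$, Lemmas 5.1 and 5.2 give

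$$\mathbb E^j[G\mathbf 1_{\Delta_g}]\le\mathbb E^j\big[G\mathbf 1\{|\eta_j|\le\delta G\}\big]+\mathcal E_j(g)/\delta\le C\delta.\tag{5.7}$$

Since $e^{|\Lambda|}\le G^{\delta/c_0}\le1+\delta G/c_0$, we deduce, using Lemma 2.1, that

$$\mathbb E^j\big[(e^\Lambda-1)_+\mathbf 1_{\Delta_g}\big]\le C\delta^2,\qquad\mathbb P^i(\Delta_g)\le C\kappa\delta.\tag{5.8}$$

By (5.4), we can choose $m=C\kappa n\delta$ with the following property. Under every $\mathbb P^i$, the variable $\max_{g\in\mathscr G_j}\#\{l:X^l\in\Delta_g\}$ has mean at most $m$, and it exceeds $m$ with probability at most $e^{-\kappa n\delta}$.

Let $\mathscr G_j'$ consist of the $g\in\mathscr G_j$ whose penalty is within $2m/n$ of the least penalty in $\mathscr G_j$. Compare a minimizer lying in $\mathscr G_i$ with the least penalized element of $\mathscr G_i$. This shows that, with $\mathbb P^i$-probability at least $1-e^{-\kappa n\delta}$, every such minimizer lies in $\mathscr G_i'$. Set

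$$V_j=n\min_{g\in\mathscr G_j'}\big\{\hat L(g)-\hat L(g_j)+\mathrm{pen}(g)\big\},\qquad a_j=\mathbb E^jV_j,$$

with $a_j=+\infty$ if $\mathscr G_j$ is empty.

*Step 2: change of measure.* We claim that, if $\mathscr G_j$ is nonempty,

$$\mathbb E^iV_j\le a_j+Cn\delta^2.\tag{5.9}$$

Draw a sample from $\mathbb P^j$. Replace each point independently, with probability $\rho=(1-e^\Lambda)_+$, by a fresh draw from the law proportional to $(e^\Lambda-1)_+\mathbb P^j$. The new sample is drawn from $\mathbb P^i$.

Let $g$ attain $V_j$ on the old sample. Then $V_j$ increases by at most the number of removed points in $\Delta_g$ plus the number of inserted points in $\Delta_g$. The fresh draws are independent of $g$, so the second number has mean at most $Cn\delta^2$ by (5.8). Since $\rho\le|\Lambda|\le(\delta/c_0)\ln G$, the first has mean at most

$$\frac\delta{c_0}\,\mathbb E^j\max_{g\in\mathscr G_j}\sum_l(\mathbf 1_{\Delta_g}\ln G)(X^l)\le\frac\delta{c_0}\big(\ln|\mathscr G|+Cn\delta\big),$$

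by (5.4) and (5.7). This proves (5.9).

*Step 3: fluctuations between the Bayes rules.* Let $I$ be a set of $\lceil\sqrt M\rceil$ indices with the smallest values of $a_j$. Fix $i\notin I$ such that $\mathscr G_i$ is nonempty. Then $a_j\le a_i<\infty$ for all $j\in I$. Let

$$\Gamma=n\max_{j\in I}\big(\hat L(g_i)-\hat L(g_j)\big)=\max_{j\in I}\sum_lS^l(g_j-g_i)(X^l).$$

Replacing $S^l$ by $S^l-\eta_i(X^l)$ changes $\Gamma$ by at most $\max_j\sum_l(|\eta_i|\mathbf 1\{g_j\ne g_i\})(X^l)$. By (5.4) and Lemma 2.1, this quantity has $\mathbb P^i$-mean at most $C\delta^{-u}+Cn\delta^2$.

Given the paths, the variables $S^l-\eta_i(X^l)$ are independent, centered and two-valued. Each dominates in convex order every centered variable lying between its two values, and in particular $\frac12\epsilon_l\mathbf 1\{|\eta_i(X^l)|\le1/2\}$. We can therefore apply (5.6), conditionally, to the vectors

$$x_{j,l}=(g_j-g_i)(X^l)\,\mathbf 1\{|\eta_i(X^l)|\le1/2\}.$$

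For $j\ne j'$, the squared distance between $x_j$ and $x_{j'}$ is binomial. Its success probability is at least

$$\mathbb P^i(g_j\ne g_{j'})-2\mathcal E_i(g_j)-2\mathcal E_i(g_{j'})\ge c\delta,$$

by Lemma 2.1. Since $\ln M=o(n\delta)$, Chernoff's bound shows that, with probability at least $1/2$, all these squared distances exceed $cn\delta/2$. Hence $\mathbb E^i\Gamma\ge cs-C\delta^{-u}-C\kappa s$. So there is $c_1>0$, independent of $\kappa$, such that $\mathbb E^i\Gamma\ge5c_1s$ when $\kappa$ is small.

*Step 4: conclusion.* Up to an additive constant, $-V_j$ is the maximum over $g\in\mathscr G'_j$ of $\sum_lf_g(Z^l)$, where

$$f_g=\mathbf 1\{g_j(X)\ne Y\}-\mathbf 1\{g(X)\ne Y\}-\mathrm{pen}(g)+\min_{\mathscr G_j}\mathrm{pen}.$$

We have $|f_g|\le\mathbf 1_{\Delta_g}+2m/n$, so (5.5) applies under $\mathbb P^i$ with $\sigma^2\le C\kappa n\delta$. It also applies to $\Gamma$, with $\sigma^2\le Cn\delta$ by (5.4) and Lemma 2.1. Therefore

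$$\mathbb P^i\big(|V_j-\mathbb E^iV_j|>c_1s\big)\le Ce^{-c\delta^{-u}/\kappa},\qquad\mathbb P^i(\Gamma<4c_1s)\le Ce^{-c\delta^{-u}}.$$

As $\ln M\le C\delta^{-u}$, the first bound can be summed over $j\in I\cup\{i\}$ when $\kappa$ is small. With (5.9), we obtain, outside an event of probability at most $Ce^{-c\delta^{-u}}$,

$$\max_{j\in I}V_j-V_i\le2c_1s+C\kappa s<4c_1s\le\Gamma,$$

provided $\kappa$ is small enough. Then $n\hat L(g_j)+V_j<n\hat L(g_i)+V_i$ for some $j\in I$, so no minimizer lies in $\mathscr G_i'$.

By Step 1, the average over all $i\le M$ of the $\mathbb P^i$-probability that some minimizer lies in $\mathscr G_i$ is at most $|I|/M+Ce^{-c\delta^{-u}}+e^{-\kappa n\delta}$. The theorem follows with $c_\star\le\kappa^4$ small enough. □

### 5.3 Proof of Theorem 3.3

Let $R=1+\int_J|X_t|\,\mathrm dt$, and consider the disjoint sets of paths

$$A=\{-2\le X_1+R<-1\},\qquad A'=\{-3\le X_1+R<-2\}.$$

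By (2.2), $F_v<-1$ on $A\cup A'$ for all $v\in\Theta$. Paths in these sets with label 1 are thus misclassified by every $g_v$. The first lemma shows that they carry enough information on $\theta$. Let $(e_j)$ be the trigonometric basis of $\mathbb L^2(J)$, write $\xi_1$ for $\xi_v$ with $v\equiv1$, and put

$$\mu(\theta)=\big(\mathbb E_\theta[\xi_1(e_j)Y\mathbf 1_A]\big)_{j\le d}\in\mathbb R^d.$$

**Lemma 5.4.** *If $r_0$ is small enough, then for all $\theta,v\in\Theta$, $\phi\in\mathbb L^2(J)$ and $d\ge1$,*

$$\mathbb E_v[\xi_v(\phi)^2Y\mathbf 1_{A'}]\ge c\|\phi\|^2,\qquad\|\theta-v\|\le C|\mu(\theta)-\mu(v)|+Cd^{-k}.$$

**Proof.** Take first $v\equiv1$ and $Y=1$, so that $X_t=B_t+t$, and condition on the path up to time $3/4$. On $\Omega$, with probability at least $c$, the path stays below $1/4$ afterwards and belongs to $A'$. In that case $\xi_1(\phi)=\int_0^{3/4}\phi_t\,\mathrm dB_t$. Lemma 5.3 thus gives the first inequality for $v\equiv1$, and the same argument applies to $A$.

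For general $v$, we have $|\xi_v(\phi)-\xi_1(\phi)|\le r\,\Xi(\phi)$. By Lemma 5.1, $\mathrm d\mathbb P_v/\mathrm d\mathbb P_1$ is within $Cr$ of 1 in $\mathbb L^2(\mathbb P_1)$. Hence both $\mathbb E_v[\xi_v(\phi)^2Y\mathbf 1_{A'}]$ and $\mathbb E_v[\xi_v(\phi)\xi_1(\phi)Y\mathbf 1_A]$ are at least $(c-Cr)\|\phi\|^2$, with numerical constants. This proves the first inequality.

Now let $\phi=\theta-v$, and let $\Pi$ be the projection on $e_1,\dots,e_d$. By (5.2),

$$\begin{aligned}\|\phi\|\,|\mu(\theta)-\mu(v)|&\ge(\mathbb E_\theta-\mathbb E_v)[\xi_1(\Pi\phi)Y\mathbf 1_A]\\&\ge(c-Cr)\|\phi\|^2-C\|\phi\|\,\|\phi-\Pi\phi\|-C\|\phi\|^3,\end{aligned}$$

again with numerical constants. Since $\|\phi\|\le2r$ and $\|\phi-\Pi\phi\|\le Cd^{-k}$, the second inequality follows. □

Let $\ell=\lceil\ln n\rceil$ and $m=\lceil\ell^4\sqrt n\rceil$. We call *tags* the elements of $\{1,\dots,n^6\}$.

**Lemma 5.5.** *For $n$ large, there is a map $\nu$ from the sets of at most $m$ tags to $\{0,\dots,n\}$ with the following property. If $N\le n$ and $\Sigma$ is a uniformly random set of $N$ tags, then with probability at least $1-n^{-2}$,*

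$$\Big|\max_{T\subset\Sigma,\,|T|\le m}\nu(T)-N\Big|\le\sqrt n/\ell^2.$$

**Proof.** Put $\nu(T)=|T|$ if $|T|<m$, which settles the case $N<m$. For the sets with $|T|=m$, draw independent variables $U_T$, uniform on $[0,1]$. Let $\nu(T)$ be the largest integer $N'\in[m,n]$ such that $U_T\binom{N'}m\le n$.

Let $N\ge m$. The maximum is smaller than $N$ with probability at most $e^{-n}$. If $N'=N+\lceil\sqrt n/\ell^2\rceil\le n$, it reaches $N'$ with probability at most

$$n\binom Nm\Big/\binom{N'}m\le n(N/N')^m\le ne^{-\ell^2}.$$

Summed over $N$, these failure probabilities are less than $n^{-2}$. Some realization of $(U_T)$ therefore works for every $N$. □

**Proof of Theorem 3.3.** Let $\Theta'\subset\Theta$ be a finite $n^{-2}$-net. By Lemma 5.1, the total variation distance between the laws of one observation under $\theta$ and $\theta'$ is at most $C\|\theta-\theta'\|$. Moving $\theta$ to the nearest point of $\Theta'$ thus changes the expected excess risk of any empirical rule by $O(1/n)$. So we may assume that $\theta\in\Theta'$.

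We use the following theorem of Dvoretzky, Wald and Wolfowitz (1951). Given finitely many finite atomless measures and finitely many measurable functions $\chi_a\ge0$ with sum 1, there is a measurable partition whose $a$-th set has, for each measure, the mass $\int\chi_a$. We apply it to restrictions of the measures $\mathbb P_\theta(X\in\cdot\,,Y=y)$, for $\theta\in\Theta'$ and $y\in\{0,1\}$.

*Step 1: an estimator based on few counts.* Let $d=\lceil n^{u/(2+u)}\rceil$. For $j\le d$ and integers $0\le a<\ell^2$, choose sets $A^\pm_{j,a}\subset A$ such that, for all $\theta\in\Theta'$,

$$\mathbb P_\theta(X\in A^\pm_{j,a},Y=1)=\mathbb E_\theta\big[\min\{1,(\pm\xi_1(e_j)-a)_+\}\,Y\mathbf 1_A\big].$$

By Lemma 5.1, this probability is at most $Ce^{-ca}$. Let $N^\pm_{j,a}$ count the sample paths in $A^\pm_{j,a}$ with label 1, and put $\hat\mu_j=n^{-1}\sum_a(N^+_{j,a}-N^-_{j,a})$. As an estimator of $\mu_j(\theta)$, it has bias $O(e^{-c\ell^2})$ and, by Minkowski's inequality, standard deviation $O(n^{-1/2})$. Hence $\mathbb E_\theta|\hat\mu-\mu(\theta)|^2\le Cd/n$.

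Relabel these sets and counts as $A_q,N_q$, for $q\le Q=2d\ell^2$. Given any numbers $\tilde N_q$, form $\tilde\mu$ in the same way, and let $\vartheta(\tilde N)$ minimize $|\mu(\cdot)-\tilde\mu|$ over $\Theta'$. Note that $d^{-k}\le\sqrt{d/n}$. If $|\tilde N_q-N_q|\le\sqrt n/\ell^2$ for all $q$, Lemma 5.4 gives

$$\|\vartheta(\tilde N)-\theta\|^2\le C|\hat\mu-\mu(\theta)|^2+Cd/n.\tag{5.10}$$

*Step 2: zones where errors will be ignored.* Let $\delta=\delta_n$ and $w=\delta\ell^2$. Let $\mathscr V\subset\Theta$ be a $\delta$-net with $\ln|\mathscr V|\le C\delta^{-u}=Cn\delta^3$. For $v\in\mathscr V$, Lemma 5.2 under $\mathbb P_v$, with $G=e^{\Xi(\theta-v)}$ and $G'=w$, gives $\mathbb P_\theta(|F_v|\le w)\le Cw$.

We want to ignore the errors $O_v=\{|F_v|\le w,\ g_v(X)\ne Y\}$. Doing only this could bias the choice of $v$, so we compensate by an orthogonalization in the manner of Neyman.

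By Lemma 5.2, the linear form $\phi\mapsto\mathbb E_v[\xi_v(\phi)\mathbf 1_{O_v}]$ has norm at most $Cw$. By Lemma 5.4 and the Riesz theorem, there is $\phi_v$ with $\|\phi_v\|\le Cw$ such that

$$\zeta_v=\mathbf 1_{O_v}-\xi_v(\phi_v)Y\mathbf 1_{A'}$$

is orthogonal in $\mathbb L^2(\mathbb P_v)$ to every $\xi_v(\phi)$. Put $\beta_v=\mathbb E_v\zeta_v$. Since $\mathbb E_v\zeta_v^2\le Cw$, (5.2) yields

$$\mathbb E_\theta\zeta_v=\beta_v+O(\sqrt w\,\|\theta-v\|^2).$$

Let $w'=C_1w\ell$, and let $\chi_v$ be $w'-\xi_v(\phi_v)$ clipped to $[0,2w']\subset[0,1]$. By Lemma 5.1, if $C_1$ is large, clipping changes this variable by $O(1/n)$ in $\mathbb L^1(\mathbb P_\theta)$. Choose $A'_v\subset A'$ such that $\mathbb P_\theta(X\in A'_v,Y=1)=\mathbb E_\theta[\chi_vY\mathbf 1_{A'}]$ for all $\theta\in\Theta'$. Define

$$\mathscr Z_v=\{|F_v|\le w\}\cup A'_v,\qquad E_v=\{X\in\mathscr Z_v,\ g_v(X)\ne Y\}.$$

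The event $E_v$ is the disjoint union of $O_v$ and $\{X\in A'_v,Y=1\}$. Thus $\mathbb P_\theta(E_v)\le Cw'$, and

$$\mathbb P_\theta(E_v)=\beta_v+w'\,\mathbb E_\theta[Y\mathbf 1_{A'}]+O\big(\sqrt w\,\|\theta-v\|^2+1/n\big).\tag{5.11}$$

Consider the integer

$$K(v)=n\hat L(g_v)-\#\{l:Z^l\in E_v\}+\lfloor n\beta_v\rfloor.$$

By (5.11), up to a term independent of $v$, the mean of $K(v)/n-\hat L(g_\theta)$ is $\mathcal E_\theta(g_v)+O(\sqrt w\|\theta-v\|^2+1/n)$. Its summands are bounded and have variance at most $C(\|\theta-v\|+w')$. By Bernstein's inequality, with probability at least $1-1/n$, it is within $C\sqrt{(\|\theta-v\|+w')\delta^3}$ of its mean for all $v\in\mathscr V$.

On that event, compare a minimizer $v$ of $K$ with the point of $\mathscr V$ nearest to $\theta$. Lemma 2.1 gives $\|\theta-v\|^2\le C\delta^2+C\sqrt{(\|\theta-v\|+w')\delta^3}$, whence $\|\theta-v\|\le C\delta\ell^{3/4}$. By Lemma 5.1, every such $v$ satisfies, for a new path,

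$$\mathbb P_\theta(|F_v-F_\theta|>w)\le Ce^{-c\ell^{5/4}}\le1/n.\tag{5.12}$$

Finally, let $m_0=\lceil C_2nw'\rceil$ with $C_2$ large. By (5.4), with probability at least $1-1/n$,

$$\#\{l:|F_v(X^l)|\le w\text{ or }Z^l\in E_v\}\le m_0\qquad\text{for all }v\in\mathscr V.\tag{5.13}$$

*Step 3: the dictionary.* Apply the Dvoretzky–Wald–Wolfowitz theorem to each cell of the partition generated by the $A_q$. This assigns a tag $\tau(x)$ to every path $x$ so that, for all $\theta\in\Theta'$, $\tau(X)$ is uniform and independent of $(Y,(\mathbf 1_{A_q}(X))_q)$.

A candidate is indexed by $v\in\mathscr V$, a set $T_0$ of at most $m_0$ tags, and sets $T_1,\dots,T_Q$ of at most $m$ tags each. Put $T=T_1\cup\dots\cup T_Q$ and $\vartheta=\vartheta(\nu(T_1),\dots,\nu(T_Q))$. Start from the *base rule*, equal to $g_\vartheta$ on $\{|F_v|\le w\}$ and to $g_v$ elsewhere. The candidate reverses its value at $x$ in two cases:

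* $x\in\mathscr Z_v$ and $\tau(x)\in T_0$;
* $\tau(x)\in T$, and $x\in A_q$ for every $q\ge1$ such that $\tau(x)\in T_q$.

These cases are disjoint, because $A\cap\mathscr Z_v=\emptyset$. The penalty is given by

$$n\,\mathrm{pen}=\lfloor n\beta_v\rfloor+|T|-\frac1{2Qn}\sum_{q=1}^Q\nu(T_q).\tag{5.14}$$

Since $u\le1/2$, we have $u^2+3u<2$, which is equivalent to $\frac12+\frac u{2+u}<\frac{2+u}{3+u}$. Hence $Qm=o(H_n)$. The size of the dictionary is at most

$$\ln|\mathscr V|+(m_0+Qm)\ln(n^6+1)\le CH_n\ell^4.$$

*Step 4: the minimizers.* The sample tags are distinct with probability at least $1-n^{-4}$. Let $\Sigma_q$ be the set of tags of the sample paths in $A_q$ with label 1. Given distinctness and $N_q$, it is a uniformly random set of $N_q$ tags. With probability $1-O(1/n)$, therefore, the tags are distinct, the conclusion of Lemma 5.5 holds for every $\Sigma_q$, and both events of Step 2 occur. We work on this event.

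Outside $\mathscr Z_v$, the base rule makes $K(v)-\lfloor n\beta_v\rfloor$ errors, and each tag in $T$ repairs at most one of them. Hence every candidate $g$ satisfies

$$n\hat L(g)+\lfloor n\beta_v\rfloor+|T|\ge K(v).$$

Equality holds exactly when $g$ makes no error in $\mathscr Z_v$ and $T_q\subset\Sigma_q$ for all $q\ge1$. By (5.13), the first condition can be met through the choice of $T_0$, whatever $v$ and $T_1,\dots,T_Q$ are.

Both sides of this inequality are integers, while the last term of (5.14) lies in $[-1/2,0]$. So, for any minimizer $\hat g$, the index $v$ minimizes $K$, and each $T_q$ with $q\ge1$ maximizes $\nu$ among the subsets of $\Sigma_q$ with at most $m$ elements. Consequently (5.10) and (5.12) apply.

The rule $\hat g$ differs from its base rule on at most $n$ tags, hence on a set of probability at most $n^{-5}$. Moreover, $|F_v|>w$ and $g_v\ne g_\theta$ together imply $|F_v-F_\theta|>w$. By Lemma 2.1,

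$$\mathcal E_\theta(\hat g)\le\mathcal E_\theta(g_\vartheta)+2/n\le C|\hat\mu-\mu(\theta)|^2+Cd/n.$$

The complementary event contributes $O(1/n)$ to the expectation. Thus $\mathbb E_\theta\mathcal E_\theta(\hat g)\le Cd/n\le Cn^{-2/(2+u)}$. □

### 5.4 Proof of Theorem 4.1

By Lemma 2.1 and the triangle inequality, there is $c>0$ such that no rule has excess risk at most $c\delta^2$ for two different points of (2.1). Given $H\ge1$, choose $\delta\asymp H^{-1/u}$ so that $M>e^H$. We obtain

$$\sup_{\theta\in\Theta}\min_{g\in\mathscr G}\mathcal E_\theta(g)\ge cH^{-2/u}\qquad\text{whenever }\ln|\mathscr G|\le H.\tag{5.15}$$

Together with Theorem 3.1, this is the lower bound in (i).

The upper bound follows the argument of Audibert and Tsybakov (2007). Let $H'=\min(H,\delta_n^{-u})$. Take the rules $g_v$, with zero penalty, where $v$ ranges over a net of mesh $CH'^{-1/u}$ with at most $e^{H'}$ points. Let $x>0$ and $y=(H'+x)/n$. By Lemma 2.1 and Bernstein's inequality, with probability at least $1-2e^{-x}$, all candidates satisfy

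$$|\hat L(g)-\hat L(g_\theta)-\mathcal E_\theta(g)|\le C\mathcal E_\theta(g)^{1/4}\sqrt y+Cy\le\tfrac12\mathcal E_\theta(g)+C(y^{2/3}+y).$$

Then $\mathcal E_\theta(\hat g)\le CH'^{-2/u}+C(y^{2/3}+y)$. Integrating over $x$ proves (i).

The Kullback divergence between two of the sample laws in (2.1) is at most $Cn\delta^2$, by (5.1) and Lemma 5.1. Take $\delta$ to be a small multiple of $n^{-1/(2+u)}$. Fano's lemma and the first sentence of this subsection show that every empirical rule has worst-case excess risk at least $cn^{-2/(2+u)}$. With Theorem 3.3, this proves (ii). □

### 5.5 Proof of Proposition 4.2

Level $\varepsilon$ has at most $N(\varepsilon)/\varepsilon$ candidates. By Hoeffding's inequality and a union bound, with probability at least $1-4e^{-2x^2}$, every candidate of every level $\varepsilon$ satisfies $|\hat L-L|\le(0.9\lambda_\varepsilon+x)/\sqrt n$.

Choose $\varepsilon\asymp n^{-1/(4+u)}$ with $1/\varepsilon$ even. This level contains a rule $g_v$ with $\mathcal E_\theta(g_v)\le C\varepsilon^2$. On the event above, the selected level $\hat\varepsilon$ therefore satisfies

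$$\mathcal E_\theta(\hat g_{\mathrm C})+\frac{\lambda_{\hat\varepsilon}}{10\sqrt n}\le C\varepsilon^2+\frac{2\lambda_\varepsilon+2x}{\sqrt n}\le Cn^{-2/(4+u)}+\frac{2x}{\sqrt n}.$$

Integrating over $x$ gives the upper bound.

Taking $x=2$ shows that, for every $\theta$, with probability at least $1/2$ we have $\lambda^2_{\hat\varepsilon}\le H_0=Cn^{u/(4+u)}$. At most $e^{H_0/2}$ levels satisfy this inequality, and each has at most $e^{H_0}$ candidates. By (5.15), there is $\theta\in\Theta$ for which all these candidates have excess risk at least $cH_0^{-2/u}\asymp n^{-2/(4+u)}$. □

## 6 Appendix: proof of Lemma 5.3

Let $t_0=3/4$ and $N_t=\int_0^t\phi_s\,\mathrm dB_s$. Fix a nonzero smooth function $\chi$ with $0\le\chi\le\mathbf 1_{[-1/8,1/8]}$. It suffices to prove that

$$q(\phi)=\mathbb E[N_{t_0}^2\chi(X_{t_0})]\ge c\|\phi\|^2.\tag{6.1}$$

Indeed, $\mathbb EN_{t_0}^4\le C\|\phi\|^4$ by Lemma 5.1. So (6.1) gives $\mathbb E[N_{t_0}^2\mathbf 1_\Omega]\ge c\|\phi\|^2/2$ for $K$ large, and Hölder's inequality yields the lemma.

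In $(M_2)$, the conditional variance of $N_{t_0}$ given $X_{t_0}$ is $\|\phi\|^2-\frac43(\int_J\phi)^2\ge\|\phi\|^2/3$, which proves (6.1).

In $(M_1)$, let $h(t,x)=\mathbb E\chi(x+X_{t_0}-X_t)$. This function has bounded derivatives and is positive for $t<t_0$. Itô's formula gives

$$q(\phi)=\mathbb E\int_0^{t_0}\phi(X_t)^2h(t,X_t)\,\mathrm dt+2\,\mathbb E[N_{t_0}\,\mathcal K\phi],\qquad\mathcal K\phi=\int_0^{t_0}\phi(X_t)\,\partial_xh(t,X_t)\,\mathrm dt.$$

The first term is at least $c\|\phi\|^2$. By the occupation formula, $\mathcal K\phi$ is the scalar product of $\phi$ with a random function bounded by a multiple of the local time. Hence $\mathcal K$ is a Hilbert–Schmidt operator from $\mathbb L^2(J)$ to $\mathbb L^2(\mathbb P)$.

Suppose that $\|\phi_i\|=1$ and $q(\phi_i)\to0$. Along a subsequence, $\phi_i$ converges weakly to some $\phi$. We have $\phi\ne0$, since otherwise $\mathcal K\phi_i\to0$ and $\liminf q(\phi_i)\ge c$. The form $q$ is bounded and nonnegative, hence weakly lower semicontinuous, so $q(\phi)=0$.

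For this $\phi$, we have $N_{t_0}\chi(X_{t_0})=0$ almost surely. Take the conditional expectation at time $1/2$. The Markov property and the positivity of $h$ show that $N_{1/2}$ is a square integrable function of $X_{1/2}$. Consequently $N_{1/4}=f(X_{1/4})$, where $f$ is a Gaussian convolution of that function and is real analytic.

But $N_{1/4}=0$ on the paths that stay below $1/4$ up to time $1/4$. So $f$ vanishes on $]-\infty,1/4[$, and hence everywhere. It follows that $\mathbb E\int_0^{1/4}\phi(X_t)^2\mathrm dt=0$, which contradicts $\phi\ne0$. This proves (6.1). □

## References

Audibert, J.-Y. and Tsybakov, A.B. (2007). Fast Learning Rates for Plug-in Classifiers, *Ann. Statist.*, pp. 608-633.

Cadre, B. (2013). Supervised Classification of Diffusion Paths, *Math. Methods Statist.*, pp. 213-225.

Chaidos, P., Kiayias, A., Reyzin, L. and Zinovyev, A. (2024). Approximate Lower Bound Arguments, *Proc. EUROCRYPT*.

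Denis, C. and Ella-Mintsa, E. (2025). Empirical Risk Minimization Algorithm for Multiclass Classification of S.D.E. Paths, arXiv:2503.14045.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Relations among Certain Ranges of Vector Measures, *Pacific J. Math.*, pp. 59-74.

Ella-Mintsa, E. (2025). Minimax Convergence Rates of a Binary Classification Procedure for Time-Homogeneous SDE Paths, arXiv:2501.15926.

Ella-Mintsa, E. (2026). Minimax Convergence Rates of a Binary Plug-in Type Classification Procedure for Time-Homogeneous SDE Paths under Low-Noise Conditions, arXiv:2603.00827.

Gadat, S., Gerchinovitz, S. and Marteau, C. (2020). Optimal Functional Supervised Classification with Separation Condition, *Bernoulli*, pp. 1797-1831.

Goldwasser, S. and Sipser, M. (1986). Private Coins versus Public Coins in Interactive Proof Systems, *Proc. STOC*, pp. 59-68.

Kim, J. and Pollard, D. (1990). Cube Root Asymptotics, *Ann. Statist.*, pp. 191-219.

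Lecué, G. (2007). Suboptimality of Penalized Empirical Risk Minimization in Classification, *Proc. COLT*, arXiv:math/0703811.

Meng, S. and Reiß, M. (2026). Fast Rates for the Classification of Ornstein–Uhlenbeck Paths, arXiv:2610.39726.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd Edition, Springer.

Talagrand, M. (1996). New Concentration Inequalities in Product Spaces, *Invent. Math.*, pp. 505-563.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd Edition, Springer.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, Springer.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*, Springer.
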